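# Sharp frozen-time laws for perturbed LTV systems with unstable instantaneous dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately frozen-time data describe the robust stability of a linear time-varying system. The system matrix is bounded, may jump and need not be Hurwitz. The perturbation is unstructured, and its gain is bounded and bounded away from zero. Let $\mu$ be the average total variation of the matrix and the gain. For complex state spaces, we prove that the worst-case growth rate minus the upper time average of the pseudospectral abscissa lies between $-C\mu^{1/2}$ and $C\mu^{2/3}$, with $C$ independent of the dimension. Both exponents are optimal, so slow variation can help by a larger order than it can harm. For real and complex systems alike, the upper bound holds, and the best rate certified by a time-varying quadratic Lyapunov function lies within $C\mu^{2/3}$ of the same average. Consequently, there are arbitrarily slow periodic systems on $\mathbb C^2$ that are robustly stable but have no such Lyapunov function. For Lipschitz system matrices we also find the best dimension-free constant in the leading term of the loss of stability radius. It is given by a zero of the derivative of the Airy function.

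## 1 Introduction

The frozen-time method studies a linear time-varying (LTV) system through the time-invariant systems obtained by fixing its coefficients. Its classical theorems guarantee stability when the frozen matrices are bounded and uniformly Hurwitz and their derivative is small, either pointwise [1, 2] or on average [3]. Solo [4] allowed the eigenvalues to enter the right half-plane.

Gao, Liberzon, Liu and Başar [5] measured slowness by total variation, which covers continuous variation and switching together. Liu [6] added unstable instantaneous dynamics and nonlinear perturbations. The criterion in [6] bounds a weighted sum of the accumulated instability, the accumulated perturbation gain and the total variation. It is only sufficient, and that paper closes with two questions. How much conservatism can a better choice of the Lyapunov matrix remove? Can a criterion account for variation that is beneficial?

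For time-invariant systems with complex perturbations the answer is exact. Robust stability is decided by the pseudospectral abscissa and is always certified by a quadratic Lyapunov function [7, 8]. For LTV systems, Hinrichsen, Ilchmann and Pritchard [9] bounded the stability radius from below by an inverse $L^2$ gain, which scalar time-varying scalings can improve. Zames and Wang [10] related the gains of slowly varying systems to frozen gains. Closest to our question, Ilchmann and Mareels [11] showed that the infimum of the frozen complex stability radii provides an estimate of the LTV stability radius under sufficiently slow variation. That estimate gives no information once a frozen matrix is unstable.

We take the time average of the pseudospectral abscissa as the frozen-time prediction and find its optimal error bounds. The system matrix is assumed bounded, the perturbation gain is bounded above and away from zero, and $\mu$ denotes their average total variation. There are three results.

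1. Over $\mathbb C$, variation raises the worst-case growth rate above the prediction by at most $C\mu^{2/3}$ and lowers it by at most $C\mu^{1/2}$. Both orders occur in dimension two. The upper bound also holds over $\mathbb R$.
2. Over either field, the best quadratic Lyapunov function certifies the predicted rate up to $C\mu^{2/3}$. Hence no choice of Lyapunov matrix detects a benefit of order $\mu^{1/2}$.
3. If $\|\dot A\|\le\nu$, the stability radius falls below its frozen-time prediction $r_0>0$ by at most $(0.8086\ldots)\,\nu^{2/3}r_0^{-1/3}+O(\nu)$. No smaller constant works in all dimensions.

Freezing the system on consecutive intervals gives only the exponent $1/2$. To obtain $2/3$, we use a moving average of frozen Riccati solutions as the Lyapunov matrix, and the quadratic term of the Riccati equation absorbs its derivative. This is a dissipative counterpart of the IMS localization formula [12]. The same exponent appears in Gårding inequalities for symbols of limited smoothness [13]. The beneficial effect has a different cause: a memoryless perturbation may lose a fixed factor each time it moves the state between two critical modes.

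Section 2 fixes the notation, and Section 3 contains the assumptions and technical results. Section 4 states and proves the main estimates. Section 5 gives the examples that establish their optimality, and Section 6 concludes.

## 2 Preliminaries

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $s_{\min}$ for the least singular value and $\alpha(A)$ for the spectral abscissa. The *pseudospectral abscissa* [8] is

$$\alpha_\rho(A):=\max\{\operatorname{Re}z: s_{\min}(zI-A)\le\rho\}=\max_{\Delta\in\mathbb C^{n\times n},\ \|\Delta\|\le\rho}\alpha(A+\Delta).$$

Adding $\eta I$ to $\Delta$ shows that

$$\alpha_{\rho+\eta}(A)\ge\alpha_\rho(A)+\eta\qquad(\rho,\eta\ge0).\tag{1}$$

The *upper mean* of a bounded measurable function $f$ is

$$\langle f\rangle:=\limsup_{T\to\infty}\ \sup_{a\ge0}\frac1T\int_a^{a+T}f(t)\,dt.$$

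We consider the perturbed system on $\mathbb K^n$

$$\dot x=A(t)x+g(t,x),\qquad |g(t,x)|\le\gamma(t)|x|+\delta(t).\tag{2}$$

A *trajectory* of $(A,\gamma)$ is a locally absolutely continuous function $x$ with $|\dot x-Ax|\le\gamma|x|$ almost everywhere. Equivalently, $\dot x=(A+\Delta)x$ for some measurable $\Delta(t)\in\mathbb K^{n\times n}$ with $\|\Delta(t)\|\le\gamma(t)$. Indeed, one can take $\Delta=(\dot x-Ax)x^*/|x|^2$ where $x\neq0$. With $\Phi_\Delta$ the transition matrix of $A+\Delta$, define the worst-case gain and growth rate

$$G(a,b):=\sup_\Delta\|\Phi_\Delta(b,a)\|,\qquad \Lambda:=\limsup_{T\to\infty}\ \sup_{a\ge0}\frac{\ln G(a,a+T)}T.$$

For a constant pair $(A,\rho)$, this rate is denoted by $\lambda_\rho(A)$.

Let $Q(t)\in\mathbb K^{n\times n}$ be Hermitian, right continuous and piecewise absolutely continuous, with $c_1I\le Q(t)\le c_2I$ for some $c_1,c_2>0$. We say that $Q$ *certifies the rate* $\kappa$ if $e^{-2\kappa t}x^*Qx$ is non-increasing along every trajectory. Let $\Lambda_q$ be the infimum of all certified rates. Clearly $\Lambda\le\Lambda_q$.

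Regarding $\mathbb C^n$ as $\mathbb R^{2n}$ does not change the trajectories. It does not change $\alpha_\rho$ either, because the real form of $A$ is unitarily similar to $A\oplus\bar A$.

Finally, we use the classical Airy eigenvalue

$$a_*:=\min_{f\in H^1(\mathbb R),\ \|f\|_2=1}\int_{\mathbb R}\big(|f'|^2+|y||f|^2\big)\,dy=1.0187\ldots\tag{3}$$

Here $-a_*$ is the largest zero of $\mathrm{Ai}'$, and the minimizer $f_*$ is a multiple of $\mathrm{Ai}(|y|-a_*)$.

## 3 On the matrix trajectory and the frozen systems

### 3.1 Regularity assumptions

**Assumption 1.** The functions $A$ and $\gamma$ are right continuous and have bounded variation on bounded intervals. There are $L\ge\gamma_0>0$ such that $\|A(t)\|\le L$ and $\gamma_0\le\gamma(t)\le L$ for all $t\ge0$.

Throughout, $C$ denotes positive constants that depend only on $L$ and $\gamma_0$. In particular, they do not depend on $n$. We extend $A$ and $\gamma$ to negative times by their values at $0$.

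Let $V(a,b)$ be the sum of the total variations of $A$ and $\gamma$ over $[a,b)$, and put

$$\mu:=\limsup_{T\to\infty}\ \sup_{a\ge0}\frac{V(a,a+T)}T,\qquad d(t,s):=\|A(t)-A(s)\|+|\gamma(t)-\gamma(s)|.$$

Bounding $d$ by the variation between its arguments and using Fubini's theorem gives

$$\int_a^b d(t,t-\tau)\,dt\le h\,V(a-h,b+h)\qquad(|\tau|\le h).\tag{4}$$

We also have

$$|\ln G(a,b)|\le2L(b-a).\tag{5}$$

The sign of $\Lambda$ decides the stability property studied in [6].

**Lemma 1.** *Let Assumption 1 hold. If $\Lambda<0$, there are $k_1,k_2,k_3>0$ such that every solution of (2) satisfies*

$$|x(t)|\le k_1e^{-k_2(t-t_0)}|x(t_0)|+k_3\sup_{[t_0,t]}\delta\qquad(t\ge t_0\ge0).\tag{6}$$

*If $\Lambda\ge0$, no such estimate holds for some linear $g$ satisfying (2) with $\delta\equiv0$.*

The next lemma is a form of Millionshchikov's rotation method [14]. Both lemmas are proved in Appendix A.

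**Lemma 2.** *Let Assumption 1 hold and put $K=2e^5L/\gamma_0$. For $a\le b\le c$,*

$$K^{-1}G(a,b)G(b,c)\le G(a,c)\le G(a,b)G(b,c).$$

### 3.2 The frozen systems

The following facts are essentially known [7, 15]. We include a proof because we need constants independent of $n$.

**Lemma 3.** *For constant pairs with $\|A\|\le L$ and $\gamma_0/2\le\rho\le2L$, the following hold.*

1. *$e^{\lambda_\rho(A)T}\le G(0,T)\le Ce^{\lambda_\rho(A)T}$, and $|\lambda_\rho(A)-\lambda_{\rho'}(A')|\le C(\|A-A'\|+|\rho-\rho'|)$.*
2. *$\lambda_\rho(A)\le\alpha_\rho(A)$, with equality if $\mathbb K=\mathbb C$. In particular, $\alpha_\rho(A)$ obeys the same Lipschitz bound.*
3. *Put $\tilde A=A-\alpha_\rho(A)I$. There is a Hermitian matrix $P$, Borel measurable in $(A,\rho)$, with $C^{-1}I\le P\le CI$ and*
$$2\operatorname{Re}z^*P(\tilde Az+w)=|w|^2-\rho^2|z|^2-|w-Pz|^2\qquad(z,w\in\mathbb C^n).\tag{7}$$
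4. *There are $\omega\in\mathbb R$ and $u,v\in\mathbb C^n$ with $(i\omega I-\tilde A)v=u$, $|u|=\rho|v|$, $v^*u=1$ and $C^{-1}\le|v|\le C$.*

*Proof.* Apply Lemma 2 with the bounds $2L$ and $\gamma_0/2$. It shows that $\ln G(0,T)$ is subadditive and that $\ln G(0,T)-\ln(4K)$ is superadditive. Fekete's lemma gives the bounds on $G$.

A trajectory of $(A',\rho')$ solves $\dot x=(A+\Delta+E)x$ with $\|\Delta\|\le\rho$ and $\|E\|\le\|A-A'\|+|\rho-\rho'|$. Variation of constants and Gronwall's inequality now give the Lipschitz bound.

By (1), $\tilde A$ is Hurwitz. The definition of $\alpha_\rho$ and continuity give $\min_\omega s_{\min}(i\omega I-\tilde A)=\rho$. The non-strict bounded real lemma [7] states that, for Hurwitz $\tilde A$ with $s_{\min}(i\omega I-\tilde A)\ge\rho$ for all real $\omega$, the equation

$$\tilde A^*P+P\tilde A+P^2+\rho^2I=0$$

has a Hermitian solution. This equation is equivalent to (7). Its Hermitian solutions are positive definite because $\tilde A$ is Hurwitz. Testing on an eigenvector of $P$ with eigenvalue $p$ gives $p^2+\rho^2\le2p\|\tilde A\|\le 8Lp$, which bounds $P$ on both sides.

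Identity (7) yields $\lambda_\rho\le\alpha_\rho$. Choose $\omega$ and $v\ne0$ such that $u=(i\omega I-\tilde A)v$ has norm $\rho|v|$. Then $e^{(\alpha_\rho+i\omega)t}v$ is a complex trajectory, which proves statement 2. Taking $(z,w)=(v,u)$ in (7) gives $u=Pv$. The normalization $v^*Pv=1$ then proves statement 4.

Finally, the Hermitian Riccati solutions form nonempty, uniformly bounded sets with closed graph in $(A,\rho)$. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

Along the time-varying system we write

$$\lambda(t):=\lambda_{\gamma(t)}(A(t)),\qquad\sigma(t):=\alpha_{\gamma(t)}(A(t)).$$

### 3.3 A moving average of Riccati solutions

The next estimate is the main tool. It requires no regularity of the frozen Riccati solutions beyond measurability.

**Proposition 1.** *Let Assumption 1 hold and let $\eta\in[0,L]$. Put $\rho(s)=\gamma(s)+\eta$ and $\sigma_\eta(s)=\alpha_{\rho(s)}(A(s))$, and let $P(s)$ be given by Lemma 3 for $(A(s),\rho(s))$. For real $\chi\in H^1(\mathbb R)$ with $\|\chi\|_2=1$, define*

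$$Q=\chi^2*P,\qquad\bar\sigma=\chi^2*\sigma_\eta,\qquad d_j(t)=\Big(\int\chi(t-s)^2d(t,s)^j\,ds\Big)^{1/j}\quad(j=1,2).$$

*Then $C^{-1}I\le Q\le CI$, and every trajectory of $(A,\gamma)$ satisfies, almost everywhere,*

$$\frac d{dt}x^*Qx\le2\bar\sigma\,x^*Qx+\Big[\gamma^2-\rho^2+2\rho d_1+\big(\|\chi'\|_2+Cd_2\big)^2\Big]|x|^2.\tag{8}$$

*Proof.* The bounds on $Q$ follow from those on $P$. Since $(\chi^2)'\in L^1$, the function $Q$ is continuously differentiable, with $\dot Q=(2\chi\chi')*P$.

Fix $t$, and write $x=x(t)$ and $u=\dot x-A(t)x$. Below, $\chi$ and $\chi'$ are evaluated at $t-s$, and all integrals are over $s\in\mathbb R$. Set

$$D(s)=A(t)-A(s),\qquad m(s)=\chi'+\chi\big(\sigma_\eta(s)-\bar\sigma(t)\big),$$
$$z(s)=\chi x,\qquad w(s)=\chi u+m(s)x+\chi D(s)x.$$

Then

$$\big(A(s)-\sigma_\eta(s)I\big)z(s)+w(s)=\chi'x+\chi\big(\dot x-\bar\sigma(t)x\big).$$

Integrating (7) therefore gives

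$$\frac d{dt}x^*Qx-2\bar\sigma\,x^*Qx\le\int|w|^2-|x|^2\int\chi^2\rho(s)^2.\tag{9}$$

We have $\int\chi\chi'=0$, and hence $\int\chi m=0$ by the definition of $\bar\sigma$. Thus the cross term between $\chi u$ and $mx$ vanishes, and

$$\int|w|^2\le\Big[\gamma(t)^2+2\gamma(t)\int\chi^2\|D\|+\big(\|m\|_2+d_2(t)\big)^2\Big]|x|^2.$$

The variance of $\sigma_\eta$ under the probability measure $\chi^2ds$ is at most its second moment about $\sigma_\eta(t)$. Lemma 3 therefore gives $\|m\|_2\le\|\chi'\|_2+Cd_2(t)$. Also,

$$\rho(s)^2\ge\rho(t)^2-2\rho(t)|\gamma(s)-\gamma(t)|.$$

Substituting these bounds in (9) proves (8). ∎

### 3.4 Two copies of the system

A matching lower bound holds when the perturbation may couple two copies of the system.

**Proposition 2.** *Let Assumption 1 hold, and let $G_2$ be the worst-case gain of $(A\oplus A,\gamma)$ on $\mathbb C^{2n}$. For all $b>a\ge0$ and $h>0$,*

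$$\ln G_2(a,b)\ge\int_a^b\sigma\,dt-C\Big(1+\frac{b-a}{h^2}+hV(a,b)\Big).\tag{10}$$

*Proof.* Outside $[a,b)$, replace $A$ and $\gamma$ by their values at $a$ and their left limits at $b$, respectively. Assume first that $V(a,b)\le\epsilon_0$ and $h^{-2}\le\epsilon_0$, where $\epsilon_0\le1/2$ is chosen below.

For $k\in\mathbb Z$, let $t_k=kh$. Put $\chi_k(t)=\cos\big(\pi(t-t_k)/(2h)\big)$ for $|t-t_k|\le h$, and $\chi_k(t)=0$ otherwise. Then $\sum\chi_k^2=1$ and $\sum\chi_k\chi_k'=0$. Let $\omega_k,u_k,v_k$ be given by Lemma 3 at time $t_k$, and define

$$z(t)=\Big(\sum_{k\text{ even}}\chi_ke^{i\omega_kt}v_k,\ \sum_{k\text{ odd}}\chi_ke^{i\omega_kt}v_k\Big).$$

Each sum has at most one nonzero term, so $C^{-1}\le|z|\le C$.

On $[t_k,t_{k+1})$, let $\beta(t)$ be $h^{-2}$ plus the variations of $A$ and $\gamma$ over $[t_k,t_{k+1}]$. Then

$$\beta\le2\epsilon_0\le1,\qquad\int_a^b\beta\,dt\le(b-a)h^{-2}+hV(a,b).$$

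For a function $\ell\ge0$, put $x=\exp\big(\int_a^t(\sigma-\ell)\big)z$. Then $\dot x-(A\oplus A)x$ is the same exponential times a vector $w$ with

$$|w|^2=\sum_k\big|\chi_ku_k+(\chi_k'-\ell\chi_k)v_k+\chi_kE_kv_k\big|^2.$$

Here $E_k=(\sigma(t)-\sigma(t_k))I+A(t_k)-A(t)$ has norm at most $C\beta(t)$ for the two indices that contribute.

For these indices, $|u_k|^2\le\gamma(t)^2|v_k|^2+C\beta$. Since $v_k^*u_k=1$, the cross terms between the first two summands add up to $2\sum\chi_k(\chi_k'-\ell\chi_k)=-2\ell$. Hence

$$|w|^2\le\gamma^2|z|^2-2\ell+C_1(\beta+\ell^2)$$

for some $C_1=C_1(L,\gamma_0)\ge1$. Choose $\ell=C_1\beta$ and $\epsilon_0=1/(2C_1^2)$. Then $|w|\le\gamma|z|$, so $x$ is a trajectory and (10) follows.

For arbitrary $V(a,b)$, split $[a,b)$ into at most $1+V(a,b)/\epsilon_0$ half-open intervals, each with variation at most $\epsilon_0$. Apply the preceding bound on each, and combine them by Lemma 2. The additional loss is at most $C(1+V(a,b))$, which fits (10) because $h\ge1$. Finally, if $h^{-2}>\epsilon_0$, then (10) follows from (5) and $|\sigma|\le2L$. ∎

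## 4 Robust stability of slowly time-varying systems

**Theorem 1.** *Let Assumption 1 hold. For $b>a\ge0$, put $T=b-a$ and $V=V(a,b)$. Over either field,*

$$\ln G(a,b)\le\int_a^b\sigma\,dt+C\big(1+V^{2/3}T^{1/3}\big),\tag{11}$$

$$\Big|\ln G(a,b)-\int_a^b\lambda\,dt\Big|\le C\big(1+V^{1/2}T^{1/2}\big).\tag{12}$$

*In particular, if $\mathbb K=\mathbb C$, then*

$$-C\mu^{1/2}\le\Lambda-\langle\sigma\rangle\le C\mu^{2/3}.\tag{13}$$

*Neither exponent in (13) can be increased, even for smooth periodic $2\times2$ matrices and $\gamma\equiv1$.*

**Theorem 2.** *Under Assumption 1, over either field,*

$$|\Lambda_q-\langle\sigma\rangle|\le C\mu^{2/3}.\tag{14}$$

*There are smooth periodic systems on $\mathbb C^2$, and on $\mathbb R^4$, with $\gamma\equiv1$, $\|A\|\le4$ and $\sup\|\dot A\|$ arbitrarily small, for which $\Lambda<0<\Lambda_q$.*

For a constant gain $\gamma$, write $\Lambda_\gamma$ for $\Lambda$. The stability radius and its frozen-time prediction are

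$$r:=\inf\{\gamma>0:\Lambda_\gamma\ge0\},\qquad r_0:=\inf\{\rho>0:\langle\alpha_\rho(A(\cdot))\rangle\ge0\}.$$

Taking $\Delta=LI$ shows that both are at most $L$.

**Theorem 3.** *Let $A$ be Lipschitz with constant $\nu>0$, and suppose that $\|A\|\le L$ and $r_0\ge2\gamma_0>0$. Over either field,*

$$r^2\ge r_0^2-a_*(2r_0\nu)^{2/3}-C\nu.\tag{15}$$

*No number smaller than $a_*$ makes (15) true in all dimensions, even for real smooth periodic $A$. If $\mathbb K=\mathbb C$, then also $r\le r_0+C\nu^{1/2}$.*

### 4.1 Discussion of the theorems

By Lemma 1 and Theorem 1, the input-to-state estimate (6) holds whenever

$$\big\langle\alpha_{\gamma(\cdot)}(A(\cdot))\big\rangle+C\mu^{2/3}<0.$$

Over $\mathbb C$, it fails for some admissible perturbation whenever this mean is at least $C\mu^{1/2}$. The criterion thus becomes necessary and sufficient as $\mu\to0$, and both ends of the undecided range have the optimal order. Over $\mathbb R$, (12) gives $|\Lambda-\langle\lambda\rangle|\le C\mu^{1/2}$. The real form of the example in Section 5.2 shows that this exponent is optimal too.

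- **The criterion of [6].** For $A=\operatorname{diag}(-1,-m)$ with $m\ge1$ and constant gain, that criterion requires $\gamma<1/m$ at best. The exact condition, which (11) recovers, is $\gamma<1$. We also need no hypothesis on the regularity of the abscissa, because $\alpha_\rho$ is Lipschitz. On the other hand, [6] has explicit constants and permits gains that are bounded only on average.

- **Stability radii.** The number $r_0$ is at least the infimum of the frozen complex radii used in [11], and it can be positive when some frozen matrices are unstable. Our perturbations are unstructured and memoryless, whereas [11] treats structured dynamic ones.

- **The choice of Lyapunov matrix.** By Theorem 2, the moving average in Proposition 1, multiplied by a scalar timer, is optimal up to $C\mu^{2/3}$. Quadratic certificates are exact for complex time-invariant systems, by Lemma 3. Arbitrarily slow variation can destroy this exactness.

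- **Scaled small-gain bounds.** Every scalar-weighted $L^2$ gain is the same for $A$ and $A\oplus A$. Section 5.2 gives a complex periodic system with $r(A\oplus A)<r(A)$. Hence the small-gain bound of [9] need not equal the complex stability radius, even after optimization over all scalar scalings.

We now prove the estimates. The optimality and existence assertions are proved in Section 5.

### 4.2 Proof of Theorem 1

Apply Proposition 1 with $\eta=0$ and $\chi(\tau)=h^{-1/2}\cos(\pi\tau/(2h))$ on $[-h,h]$, extended by zero. We have

$$\|\chi'\|_2=\frac\pi{2h},\qquad d_2^2\le3Ld_1,\qquad\bar\sigma\le\sigma+Cd_1.$$

Therefore

$$\frac d{dt}x^*Qx\le2\ell\,x^*Qx,\qquad\ell:=\sigma+C(h^{-2}+d_1).\tag{16}$$

By (4),

$$\int_a^b\ell\,dt\le\int_a^b\sigma\,dt+C\big(Th^{-2}+hV(a-h,b+h)\big).\tag{17}$$

When estimating $G(a,b)$, we may make $A$ and $\gamma$ constant on each side of $[a,b)$, as in Proposition 2. Then $V(a-h,b+h)=V$, and

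$$\ln G(a,b)\le\int_a^b\sigma\,dt+C(1+Th^{-2}+hV).$$

Taking $h=(T/V)^{1/3}$, or $h\to\infty$ if $V=0$, proves (11).

For (12), consider a subinterval $[s,s')$ with variation $v=V(s,s')$. We claim that

$$\Big|\ln G(s,s')-\int_s^{s'}\lambda\,dt\Big|\le C\big(1+v(s'-s)\big).\tag{18}$$

If $v>\gamma_0/2$, this follows from (5). Otherwise, the trajectories of $(A,\gamma)$ on this interval include those of the constant pair $(A(s),\gamma(s)-v)$ and are included in those of $(A(s),\gamma(s)+v)$. Statement 1 of Lemma 3 then gives (18).

Divide $[a,b)$ into $N$ equal intervals. By (18) and Lemma 2, the left side of (12) is at most $C(N+VT/N)$. The choice $N=1+\lfloor\sqrt{VT}\rfloor$ proves (12).

Over $\mathbb C$ we have $\lambda=\sigma$. Dividing (11) and (12) by $T$, taking suprema over $a$ and letting $T\to\infty$ gives (13). ∎

### 4.3 Proof of Theorem 2

We may assume $\mu<\infty$. Take $Q$ and $\ell$ from (16). By (17),

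$$\langle\ell\rangle\le\langle\sigma\rangle+C(h^{-2}+h\mu).$$

For $\kappa>\langle\ell\rangle$, introduce a timer of the kind used in [6]:

$$\xi(t)=\max_{0\le s\le t}\int_s^t(\ell-\kappa).$$

It is bounded and Lipschitz, and $\dot\xi\ge\ell-\kappa$ almost everywhere. Thus $e^{-2\xi}Q$, or its real part if $\mathbb K=\mathbb R$, certifies the rate $\kappa$. Optimizing $h$ gives the upper bound in (14).

Conversely, let any $Q$ certify a rate $\kappa$. At almost every $t$, the matrix $Q$ is differentiable and $A,\gamma$ are continuous. Fix such a $t$. Whenever $|u|\le\gamma(t)|x|$, some trajectory passes through $x$ at time $t$ with derivative $A(t)x+u$. Hence

$$q_0(x,u):=x^*(\dot Q-2\kappa Q)x+2\operatorname{Re}x^*Q(Ax+u)\le0$$

whenever $q_1(x,u):=\gamma^2|x|^2-|u|^2\ge0$.

The S-lemma [16] states that if real quadratic forms satisfy this implication and $q_1$ takes a positive value, then $q_0+\tau q_1\le0$ everywhere for some $\tau\ge0$. Sum this inequality over the components of a trajectory of $A\oplus\dots\oplus A$. The terms $q_1$ have a nonnegative sum, so the terms $q_0$ have a nonpositive sum. At jumps we have $Q(t)\le Q(t^-)$, which also passes to direct sums.

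Therefore $Q\oplus\dots\oplus Q$ certifies $\kappa$ for any number of copies. Take two copies if $\mathbb K=\mathbb C$ and four if $\mathbb K=\mathbb R$. In both cases we obtain the system $A\oplus A$ on $\mathbb C^{2n}$. Proposition 2 gives

$$\kappa\ge\langle\sigma\rangle-C(h^{-2}+h\mu).$$

Optimizing $h$ completes the proof of (14). ∎

### 4.4 Proof of Theorem 3

It suffices to prove (15) for $\nu\le\nu_0$, where $\nu_0=\nu_0(L,\gamma_0)\le1$ is small. For larger $\nu$ it holds with $C=L^2/\nu_0$.

Take constants $\gamma_0\le\gamma\le\rho<r_0$. Apply Proposition 1 with

$$\chi(\tau)=h^{-1/2}f_*(\tau/h),\qquad h=(2\rho\nu)^{-1/3}.$$

Since $d(t,s)\le\nu|t-s|$, formula (3) gives

$$\|\chi'\|_2^2+2\rho d_1\le\int\big(\chi'^2+2\rho\nu|\tau|\chi^2\big)\,d\tau=a_*(2\rho\nu)^{2/3}.$$

Moreover, $\|\chi'\|_2\le C/h$ and $d_2\le C\nu h$. The bracket in (8) is thus nonpositive if

$$\gamma^2\le\rho^2-a_*(2\rho\nu)^{2/3}-C\nu.\tag{19}$$

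The integrals of $\bar\sigma$ and $\sigma_\eta$ over any interval differ by at most $2\sup|\sigma_\eta|\int|\tau|\chi^2d\tau$, so their upper means agree. Hence (19) implies

$$\Lambda_\gamma\le\langle\alpha_\rho(A(\cdot))\rangle<0,$$

and therefore $r\ge\gamma$. For small $\nu_0$ and $\rho$ close to $r_0$, equality in (19) defines a number $\gamma\in[\gamma_0,\rho]$. Letting $\rho\uparrow r_0$ proves (15).

If $\mathbb K=\mathbb C$ and $r_0<\gamma\le L$, then (1) and (13) give $\Lambda_\gamma\ge\gamma-r_0-C\nu^{1/2}$. Together with $r\le L$, this proves the upper bound on $r$. ∎

## 5 Two examples

### 5.1 Harmful variation and the Airy constant

We use a rotating frame, as in the classical counterexamples to the frozen eigenvalue test [2]. Let $S$ be real and skew-symmetric. Let $H$ be real, symmetric, positive semidefinite and singular, with $\|SH-HS\|\le1$. Define

$$A(t)=-I+\epsilon S-\tfrac12\epsilon^2e^{\epsilon tS}He^{-\epsilon tS},$$

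$$\mathcal E=\inf_{\omega\in\mathbb R,\ v\in\mathbb C^n,\ |v|=1}\big(v^*Hv+|(i\omega I-S)v|^2\big).$$

Then $\|\dot A\|\le\nu:=\epsilon^3/2$. The orthogonal substitution $y=e^{-\epsilon tS}x$ turns the nominal system into $\dot y=-(I+\epsilon^2H/2)y$. Over either field, therefore,

$$\Lambda_\gamma=\gamma-1,\qquad r=1.$$

All the frozen matrices are orthogonally similar to $A(0)$. For $z=p+i\epsilon\omega$ with $p\ge0$, the matrix $zI-A(0)$ has Hermitian part $(1+p)I+\epsilon^2H/2$ and skew-Hermitian part $\epsilon(i\omega I-S)$. Their commutator has norm at most $\nu$. For a unit vector $v$, it follows that

$$|(zI-A(0))v|^2\ge1+\epsilon^2v^*Hv+\epsilon^2|(i\omega I-S)v|^2-\nu.$$

Consequently,

$$r_0^2\ge1+\mathcal E(2\nu)^{2/3}-\nu,\qquad r_0\le\|A(0)\|=1+O(\epsilon).\tag{20}$$

First take

$$S=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad H=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

The kernel of $H$ contains no eigenvector of $S$, so $\mathcal E>0$. For $\gamma\equiv1$ and small $\epsilon$, (1) and (20) give

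$$\Lambda-\langle\sigma\rangle\ge r_0-1\ge c\,\nu^{2/3}\ge c\,\mu^{2/3}$$

with an absolute $c>0$. The exponent $2/3$ in (13) is therefore optimal.

Appendix B constructs pairs $S,H$ for which $e^{tS}$ is periodic and $\mathcal E$ exceeds any prescribed number below $a_*$. Fixing such a pair and letting $\epsilon\to0$ in (20) proves the optimality assertion of Theorem 3.

### 5.2 Beneficial variation that quadratic functions miss

Let $\mathbb K=\mathbb C$ and $\gamma\equiv1$, and set

$$A_0=\begin{pmatrix}-5/4&5/8\\-5/2&-5/4\end{pmatrix},\quad P=\begin{pmatrix}2&0\\0&1/2\end{pmatrix},\quad F=A_0+P,\quad v_\pm=\begin{pmatrix}3\mp i\\-2\pm6i\end{pmatrix}.$$

Direct calculation gives

$$A_0^*P+PA_0+P^2+I=0,\qquad Fv_\pm=\pm iv_\pm,\qquad|Pv_\pm|=|v_\pm|.$$

Put $B=-iF$, so that $Bv_\pm=\pm v_\pm$. Consider

$$A(t)=A_0+\epsilon c(t)B,\qquad c(t)=\cos(\epsilon t/\theta),\tag{21}$$

where $\theta>0$ is an absolute constant chosen below. For small $\epsilon$ we have $\|A\|<7/2$. Both $\mu$ and $\sup\|\dot A\|$ are constant multiples of $\epsilon^2$.

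For $z=\pm(i+\epsilon c(t))$ we have $(zI-A(t))v_\pm=Pv_\pm$. Thus $\sigma(t)\ge\epsilon|c(t)|$, and

$$\langle\sigma\rangle\ge2\epsilon/\pi.\tag{22}$$

To realize this rate, a trajectory would have to alternate between $v_+$ and $v_-$. We show that these transfers cost too much:

$$\Lambda\le C\epsilon^2.\tag{23}$$

Let $x$ be a nonzero trajectory. Write $x=y_+v_++y_-v_-$, and define

$$\zeta=\zeta_1+i\zeta_2=\frac{y_+\bar y_-}{|y|^2},\qquad f=\frac{|y_+|^2-|y_-|^2}{|y|^2}.$$

Then $|\zeta|\le1/2$, $|f|\le1$, and

$$x^*Px=(40+48\zeta_2)|y|^2,\quad\operatorname{Re}x^*PBx=40f|y|^2,\quad|Px|^2-|x|^2=96\zeta_1|y|^2.\tag{24}$$

Put $u=\dot x-A(t)x$ and $w=u-Px$, and introduce the dissipation

$$D=\frac{|x|^2-|u|^2+|w|^2}{|x|^2}.$$

Since $|u|\le|x|$, we have $D|x|^2\ge|w|^2$ and

$$D|x|^2=|x|^2+|Px|^2-2\operatorname{Re}u^*Px\ge(|Px|-|x|)^2.$$

By (24), the latter inequality implies $\zeta_1^2\le CD$. The Riccati equation and (24) give

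$$\frac d{dt}\ln x^*Px=-\frac{D|x|^2}{x^*Px}+\frac{2\epsilon cf}{1+6\zeta_2/5}\le-\frac D2+2\epsilon cf+6\epsilon|\zeta|.\tag{25}$$

The equation $\dot x=Fx+w+\epsilon cBx$ becomes

$$\dot y_\pm=\pm iy_\pm+p_\pm,\qquad|p|\le C(\sqrt D+\epsilon)|y|.$$

Differentiating $\zeta$ and $f$ yields

$$|\dot\zeta-2i\zeta|\le C|p|/|y|,\qquad|\dot f|\le4|\zeta||p|/|y|.$$

The term $2i\zeta$ contributes $4\zeta_1^2-2|\zeta|^2$ to the derivative of $\zeta_1\zeta_2$. Using $\zeta_1^2\le CD$ and Young's inequality, we obtain an absolute constant $C_0$, independent of $\theta$, such that

$$\frac d{dt}(\zeta_1\zeta_2)\le-|\zeta|^2+C_0(D+\epsilon^2),\qquad2|\dot f|\le C_0|\zeta|(\sqrt D+\epsilon).\tag{26}$$

Choose $k=1/(4C_0)$ and $\theta=\sqrt{k/2}/C_0$. Define

$$W(t,x)=\ln x^*Px+k\zeta_1\zeta_2-2\theta\sin(\epsilon t/\theta)\,f.$$

The derivative of the sine cancels the term $2\epsilon cf$ in (25). Also,

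$$C_0\theta|\zeta|\sqrt D\le\frac D4+\frac k2|\zeta|^2.$$

Thus (25) and (26) give

$$\dot W\le-\frac k2|\zeta|^2+(6+C_0\theta)\epsilon|\zeta|+\frac{\epsilon^2}4\le C\epsilon^2.$$

Since $W-2\ln|x|$ is bounded, (23) follows.

By (22) and (23), $\langle\sigma\rangle-\Lambda$ is at least a positive multiple of $\mu^{1/2}$ for small $\epsilon$. This completes the proof of Theorem 1.

Finally, replace $A$ by $A-(\epsilon/\pi)I$, which lowers all rates by $\epsilon/\pi$. For small $\epsilon$, (14), (22) and (23) give

$$\Lambda\le-\frac\epsilon\pi+C\epsilon^2<0<\frac\epsilon\pi-C\epsilon^{4/3}\le\Lambda_q.$$

The same bounds hold for the real form on $\mathbb R^4$. This completes the proof of Theorem 2.

By Proposition 2, two copies of this shifted system have a positive growth rate, so $r(A\oplus A)\le1$. For one copy, Gronwall's inequality shows that $\Lambda_\gamma$ remains negative for $\gamma$ slightly above $1$. Hence $r(A\oplus A)\le1<r(A)$, as claimed in Section 4.1.

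## 6 Discussion and conclusion

Under Assumption 1, the upper mean of the pseudospectral abscissa predicts the worst-case growth rate of a complex LTV system with optimal errors of order $\mu^{2/3}$ above and $\mu^{1/2}$ below. Over either field, it predicts the best quadratically certified rate up to order $\mu^{2/3}$. In this setting, these results answer the two questions of [6] for slow variation. Averaged Riccati solutions are a nearly optimal choice of Lyapunov matrix, and the largest beneficial effects require non-quadratic functions, such as $e^W$ in Section 5.2.

Two limitations remain. The constants $C$ deteriorate as $\gamma_0\to0$, so the sharp exponents are not asserted for unperturbed systems. Also, for real perturbations $\lambda_\rho(A)$ may be smaller than $\alpha_\rho(A)$. We have not determined whether (11) remains true over $\mathbb R$ with $\lambda$ in place of $\sigma$. By (12) and Section 5.1, the best exponent in that version lies between $1/2$ and $2/3$.

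## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If $\Lambda<0$, then (5) and the definition of $\Lambda$ give $G(a,b)\le k_1e^{-k_2(b-a)}$ for some $k_1,k_2>0$. Along a solution of (2), write $g=\Delta x+f$ with $\|\Delta\|\le\gamma$ and $|f|\le\delta$. Variation of constants gives (6) with $k_3=k_1/k_2$.

Suppose $\Lambda\ge0$. Restricting the initial times to $a\ge a_0$ does not change $\Lambda$. Submultiplicativity therefore gives $\sup_{a\ge a_0}G(a,a+T)\ge1$ for all $a_0$ and $T$. Choose disjoint intervals with lengths tending to infinity, and on each a perturbation whose transition matrix has norm at least $1/2$. Their concatenation, extended by zero, admits no estimate (6). ∎

*Proof of Lemma 2.* The upper bound is immediate. If $c-b\le1/L$, then $G(a,c)\ge e^{-2}G(a,b)$ and $G(b,c)\le e^2$, which gives the lower bound.

Otherwise put $b'=b+1/L$ and $\varepsilon=\gamma_0/(2e^2L)$. A trajectory ending at $x(b)=z$ can be continued on $[b,b']$ by

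$$x(t)=\Phi_0(t,b)\big(z+L(t-b)w\big),\qquad|w|\le\varepsilon|z|.$$

Indeed, $|x(t)|\ge|z|/(2e)$ and $|\dot x-Ax|\le eL\varepsilon|z|\le\gamma_0|x(t)|$. The possible values of $x(b')$ contain a ball of radius $\varepsilon|z|/e$. The maximum of $|Mx|$ over a ball is at least its radius times $\|M\|$. Therefore

$$G(a,c)\ge\frac\varepsilon e\,G(a,b)G(b',c)\ge\frac\varepsilon{e^3}\,G(a,b)G(b,c).\qquad∎$$

## Appendix B. Matrices approximating the Airy problem

Consider the real trigonometric polynomials of period $2R$ and degree at most $N$, with the inner product of $L^2(-R,R)$. Let $\Pi$ be the orthogonal projection onto this space, and put

$$S=\frac d{dy},\qquad H_0=\Pi\,|y|\,\Pi.$$

Then $S$ is skew-symmetric and $e^{tS}$ is periodic. The periodic extension of $|y|$ is Lipschitz, and $\Pi$ commutes with differentiation. Hence $SH_0-H_0S=\Pi\operatorname{sgn}(y)\Pi$ has norm at most $1$.

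By density of trigonometric polynomials, the least eigenvalue $\varepsilon_N$ of $H_0$ tends to $0$ as $N\to\infty$. Set $H=H_0-\varepsilon_NI$.

Let $v$ be a unit vector in the complexified space, let $\omega\in\mathbb R$, and put $f=e^{-i\omega y}v$. Then

$$J:=v^*H_0v+|(i\omega I-S)v|^2=\int_{-R}^R\big(|f'|^2+|y||f|^2\big)\,dy.$$

Suppose $J\le a_*$. Then $\|f'\|_2\le\sqrt{a_*}$ and $\int_{R/2\le|y|\le R}|f|^2\le2a_*/R$. Let $\phi(y)=\min\{1,2-2|y|/R\}$ on $[-R,R]$, and extend $\phi f$ by zero. Applying (3) to $\phi f$ gives

$$a_*\Big(1-\frac{2a_*}R\Big)\le J+\frac{4\sqrt{a_*}}R+\frac4{R^2}.$$

Thus in every case $J\ge a_*-O(1/R)$, uniformly in $N$, $v$ and $\omega$. It follows that $\mathcal E\ge a_*-O(1/R)-\varepsilon_N$. Choosing first $R$ and then $N$ large gives the required matrices. ∎
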